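\documentclass{article}
\usepackage[a4paper, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}[1]{\left\llbracket #1 \right\rrbracket}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\ID}{\mathcal{I}_{\Delta}}
\newcommand{\AK}{\hat{A}_K}
\newcommand{\qed}{\hfill$\square$}

\title{A Short Proof of Recursive Feasibility for Model Predictive Control\\ with Interval Matrix Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

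\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the closed-loop guarantees of the variable-horizon Model Predictive Control (MPC) scheme of Quartullo, Garulli and Leomanni for linear systems with interval matrix uncertainty. That scheme tightens its constraints by a convolution of the nominal trajectory with precomputed interval matrices. We show that the convolution is the interval hull of the state of a one-step set recursion, whose operator is monotone and is additive on symmetric sets. The nesting of successive tubes then follows from one induction, with no formula for the interval matrices. Under the original assumptions (a robustly stabilizing gain, an admissible robust invariant terminal set, and initial feasibility), this gives recursive feasibility and finite-time arrival in the terminal set. Robust asymptotic stability follows when the stage cost is positive definite and the terminal set is a neighborhood of the origin. These two conditions are not written in the original statement, and examples show that it is false if either is omitted.
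\end{abstract}

\section{Introduction}

Robust Model Predictive Control (MPC) enforces state and input constraints on an uncertain system by surrounding a nominal prediction with a tube of possible errors \cite{KC}. Recursive feasibility is usually obtained by shifting the previous plan and checking that the new tube lies inside the old one.

For bounded additive disturbances, the check is immediate, because the tube does not depend on the plan \cite{CRZ}. The same reasoning applies when the horizon is a decision variable \cite{RH}. With parametric uncertainty, shifting the plan also changes the tube, and nesting may be lost. The methods in \cite{Buj,Chen} resort to a shrinking horizon, while \cite{SDZ} designs new terminal ingredients. A similar loss of nesting occurs with separate multi-step predictors, and is repaired in \cite{SC} by reusing earlier predictions. When the tube is described by a scalar size that obeys a monotone recursion, K\"ohler, Soloperto, M\"uller and Allg\"ower prove nesting by induction along the horizon \cite[proof of Theorem 1, Part II]{KSMA}.

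Recently, Quartullo, Garulli and Leomanni \cite{QGL} introduced a scheme for interval matrix uncertainty in which each term of the impulse response is bounded offline. The tube is the convolution of these bounds with the plan, so it is not presented as a recursion. Their proof of nesting, the only one known to us, has three stages. It first computes the generators of the bounding matrix zonotopes. It then relates them to a second matrix recursion by expanding both into $2^j$ products. Finally, it rearranges two double sums and compares them term by term.

In this paper, all three stages are avoided. The bounding operator $\TT$ of \cite{QGL} is additive on symmetric sets and acts column by column. By superposition, the tube is therefore the interval hull of the solution of
\[
\ZZ(j+1)=\TT\ZZ(j)\oplus\ID\,\xi(j),\qquad \ZZ(0)=\{0\},
\]
where $\xi(j)$ stacks the nominal state and input, and $\ID$ is the set of model errors. Since $\TT$ is also monotone, nesting passes from one step of this recursion to the next.

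In summary, the contribution is this representation of the tube (Lemma~\ref{lem:hull}) and the resulting proof of nesting (Lemma~\ref{lem:nest}). The induction is a set-valued counterpart of the one in \cite{KSMA}. The candidate plans and the cost decrease argument are those of \cite{QGL}, and go back to \cite{CRZ,RH}. No result of these papers is assumed. Theorems 1 and 2(i) of \cite{QGL} are proved under their stated hypotheses. Theorem 2(ii) of \cite{QGL}, on stability, is false as literally stated. We prove it under two conditions which the original argument uses tacitly: a positive definite stage cost, and a terminal set with the origin in its interior.

Section~\ref{sec:notation} collects the set operations, and Section~\ref{sec:problem} describes the system. Section~\ref{sec:mpc} recalls the controller and states the theorems. Section~\ref{sec:examples} shows that the two stability conditions cannot be omitted, and Section~\ref{sec:conclusions} concludes. The proofs of the theorems are in the Appendix.

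\section{Notation and preliminaries}\label{sec:notation}

\subsection{Notation and set operations}

Absolute values and inequalities are entrywise, $\oplus$ is the Minkowski sum, and $e_c$ is the $c$-th unit vector. A matrix or vector multiplies a set element by element, and an empty sum of sets is $\{0\}$. For a vector or matrix $R\ge0$, let $\bx{R}=\{Y:\ |Y|\le R\}$. Since the entries of $Y$ vary independently,
\begin{equation}\label{eq:box}
\bx{R}\oplus\bx{R'}=\bx{R+R'},\qquad \bx{R}\xi=\bx{R|\xi|}\quad\text{for every vector }\xi .
\end{equation}
For a nonempty compact set $\YY$ of vectors or matrices, $|\YY|$ denotes the entrywise maximum of $|Y|$ over $Y\in\YY$. A set $\ZZ$ is \emph{symmetric} if $\ZZ=-\ZZ$. Its interval hull is then $\bx{|\ZZ|}$, and
\begin{equation}\label{eq:abs}
|\YY\oplus\ZZ|=|\YY|+|\ZZ|\qquad\text{whenever $\ZZ$ is symmetric.}
\end{equation}
Indeed, for each entry, the maximizer in $\ZZ$ can be chosen with the same sign as the maximizer in $\YY$.

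\subsection{The bounding operator}

Let $\AK$ and $\Delta_K\ge0$ be $n\times n$ matrices, to be specified in Section~\ref{sec:problem}.

\begin{definition}\label{def:T}
For a nonempty compact set $\YY$ of vectors or matrices with $n$ rows, let
\begin{equation}\label{eq:T}
\TT\YY=\AK\YY\oplus\bx{\Delta_K|\YY|}.
\end{equation}
\end{definition}

On matrix zonotopes this is the operator of \cite[Definition 3]{QGL}; enclosures of this kind are familiar in reachability analysis \cite{Alt}. To see the agreement, let $\MM=\{M+\sum_i\beta_iG_i:\ |\beta_i|\le1\}$. The operator of \cite{QGL} multiplies $M$ and the generators $G_i$ by $\AK$. It then appends, for each entry of $F=\Delta_K(|M|+\sum_i|G_i|)$, a generator with that entry and zeros elsewhere. The new generators produce $\bx{F}$, and $F=\Delta_K|\MM|$ by \eqref{eq:abs}.

\begin{proposition}\label{prop:T}
The operator $\TT$ maps symmetric sets to symmetric sets, and it is
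\begin{itemize}
\item[(a)] monotone: $\YY\subseteq\YY'$ implies $\TT\YY\subseteq\TT\YY'$;
\item[(b)] additive and homogeneous: $\TT(\YY\oplus\ZZ)=\TT\YY\oplus\TT\ZZ$ for symmetric $\ZZ$, and $\TT(\lambda\YY)=\lambda\TT\YY$ for $\lambda\ge0$;
\item[(c)] columnwise: $\TT(\YY e_c)=(\TT\YY)e_c$.
\end{itemize}
\end{proposition}
\emph{Proof.} Symmetry, monotonicity and homogeneity are read off \eqref{eq:T}. Additivity follows from \eqref{eq:box} and \eqref{eq:abs}, and (c) from \eqref{eq:box} and $|\YY e_c|=|\YY|e_c$. \qed

\section{Problem Formulation}\label{sec:problem}

The system has state $x(k)\in\RR^n$ and input $u(k)\in\RR^m$, and obeys
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad [A\;\;B]\in\II_S=[\hat A\;\;\hat B]\oplus\ID ,
\end{equation}
where $\ID=\bx{\Delta_S}$ and $\Delta_S=[\Delta_A\;\;\Delta_B]\ge0$. Only the set $\II_S$ is known. The state and the input must remain in convex polytopes $\XX$ and $\UU$. Given a gain $K$, put
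\[
\AK=\hat A+\hat BK,\qquad \Delta_K=\Delta_A+\Delta_B|K| .
\]
The gain and a terminal set $\XX_f$ satisfy the following assumptions from \cite{QGL}.

\begin{assumption}\label{as:K}
For every $[A\;\;B]\in\II_S$, the matrix $A+BK$ is Schur.
\end{assumption}

\begin{assumption}\label{as:Xf}
One has $\XX_f\subseteq\XX$, $K\XX_f\subseteq\UU$, and $(A+BK)\XX_f\subseteq\XX_f$ for every $[A\;\;B]\in\II_S$.
\end{assumption}

\section{Robust MPC with Interval Matrices}\label{sec:mpc}

The controller of \cite{QGL} computes offline the interval hulls of the symmetric sets $\TT^j\ID$, namely
\begin{equation}\label{eq:R}
\II(j)=\bx{R_j},\qquad R_j=|\TT^j\ID|,\qquad j\ge0 .
\end{equation}
A \emph{plan} consists of a horizon $N\ge1$, nominal states $z(0),\dots,z(N)$ and nominal inputs $v(0),\dots,v(N-1)$. Its \emph{tube} is
\begin{equation}\label{eq:B}
\BB(j)=\bigoplus_{i=0}^{j-1}\II(j-1-i)\,\xi(i),\qquad \xi(i)=\begin{bmatrix}z(i)\\ v(i)\end{bmatrix},\qquad 0\le j\le N .
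\end{equation}
Fix $\gamma>0$ and a stage cost $\ell\ge0$. At a state $x$, the controller minimizes over all plans:
\begin{subequations}\label{eq:mpc}
\begin{align}
\min\quad & J=\gamma N+\sum_{j=0}^{N-1}\ell\big(v(j)-Kz(j)\big)\notag\\
\text{s.t.}\quad & z(0)=x,\quad z(j+1)=\hat Az(j)+\hat Bv(j), && 0\le j<N,\label{eq:dyn}\\
& z(j)\oplus\BB(j)\subseteq\XX, && 0\le j\le N,\label{eq:state}\\
& v(j)\oplus K\BB(j)\subseteq\UU, && 0\le j<N,\label{eq:input}\\
& z(N)\oplus\BB(N)\subseteq\XX_f .\label{eq:term}
\end{align}
\end{subequations}
At time $k$, it solves \eqref{eq:mpc} with $x=x(k)$ and applies the first input $u(k)=v(0)$ of an optimal plan. The horizon and the cost of this plan are denoted by $N_k^*$ and $J_k^*$. As in \cite{QGL}, the minimum is understood to be attained whenever the problem is feasible. Any minimizer may be selected.

\begin{assumption}\label{as:0}
Problem \eqref{eq:mpc} is feasible at $x(0)$.
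\end{assumption}

\begin{theorem}\label{thm:RF}
Under Assumptions \ref{as:K}--\ref{as:0}, for every $[A\;\;B]\in\II_S$, problem \eqref{eq:mpc} is feasible at $x(k)$ for all $k\ge0$. In particular, $x(k)\in\XX$ and $u(k)\in\UU$ for all $k\ge0$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:RF}. \qed

\medskip
We call $\ell$ \emph{positive definite} if $\ell(0)=0$ and $\ell(w)>0$ for $w\ne0$. The closed loop is \emph{robustly asymptotically stable} if, for every $[A\;\;B]\in\II_S$, the origin is Lyapunov stable and attracts every initial state at which \eqref{eq:mpc} is feasible.

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{as:K}--\ref{as:0}, the following hold for every $[A\;\;B]\in\II_S$.
\begin{itemize}
\item[(i)] The state reaches $\XX_f$ in at most $\lfloor J_0^*/\gamma\rfloor$ steps.
\item[(ii)] If $\ell$ is positive definite, then $u(k)=Kx(k)$ from the first visit to $\XX_f$ onward, and $x(k)\to0$. If also $0\in\operatorname{int}\XX_f$, the closed loop is robustly asymptotically stable.
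\end{itemize}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:conv}. \qed

\begin{remark}
The bound in (i) is one step smaller than the one stated in \cite{QGL}. The conditions in (ii) are not listed there, but the proof in \cite{QGL} relies on them. It takes the one-step plan $v(0)=Kx$ to have cost $\gamma$ and to be the only minimizer. It also infers stability from the eventual use of $u=Kx$, which by itself gives only convergence. Both conditions hold for the quadratic cost and the terminal set displayed in \cite[Section 5.1]{QGL}.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples have $\Delta_S=0$ and satisfy Assumptions \ref{as:K}--\ref{as:0}. They show that these assumptions alone do not imply asymptotic stability.

\subsection{Role of the stage cost}

Take the scalar system $x(k+1)=u(k)$, with $K=0$ and $\XX=\UU=\XX_f=[-1,1]$. For $\ell(w)=1+(w-1)^2$, the only optimal plan at each $x\in\XX$ has $N=1$ and $v(0)=1$. Hence $x(k)=1$ for all $k\ge1$. For $\ell\equiv0$, the same plan is one of the minimizers. Thus neither half of positive definiteness can simply be dropped.

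\subsection{Role of the terminal set}

Take
\[
x(k+1)=\begin{bmatrix}2&0\\0&3\end{bmatrix}x(k)-\begin{bmatrix}1\\1\end{bmatrix}u(k),\qquad
\XX=[-1,1]^2,\quad \UU=[0,1],\quad \XX_f=\{0\},
\]
with $\ell(w)=w^2$ and any stabilizing $K$, which exists by controllability. For an integer $p\ge1$, let $x(0)=[2^{-p}\;\;3^{-p}]^T$. The $p$ inputs $0,\dots,0,1$ give a feasible plan. However, every admissible input sequence yields
\[
x_1(p-1)-x_2(p-1)=\frac12-\frac13+\sum_{i=0}^{p-2}\big(3^{p-2-i}-2^{p-2-i}\big)u(i)\ \ge\ \frac16 .
\]
Since $x(0)\to0$ as $p\to\infty$, the origin is not Lyapunov stable, even relative to the feasible set.

\section{Conclusions}\label{sec:conclusions}

The tube of the interval matrix MPC scheme is the interval hull of a set generated by a monotone one-step recursion. Recursive feasibility and finite-time arrival in the terminal set follow from this fact by the usual shifting argument. With a positive definite stage cost and the origin interior to the terminal set, so does robust asymptotic stability. The proof establishes nesting before hulls are taken. Both theorems therefore remain true if $\BB(j)$ is replaced in \eqref{eq:mpc} by its subset $\ZZ(j)$, defined in \eqref{eq:Z} below. Whether this reduces conservatism appreciably in practice has not been examined here.

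\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}

To the sequence $\xi$ of a plan, associate the symmetric sets
\begin{equation}\label{eq:Z}
\ZZ(0)=\{0\},\qquad \ZZ(j+1)=\TT\ZZ(j)\oplus\ID\,\xi(j).
\end{equation}

\begin{lemma}\label{lem:hull}
For $0\le j\le N$, one has $\BB(j)=\bx{|\ZZ(j)|}$.
\end{lemma}
\emph{Proof.} For any vector $\eta\in\RR^{n+m}$, \eqref{eq:box} gives $\ID\eta=\bigoplus_c|\eta_c|\,\ID e_c$. By Proposition~\ref{prop:T}(b),(c) and \eqref{eq:abs},
\[
|\TT^h(\ID\eta)|=\sum_c|\eta_c|\,\big|(\TT^h\ID)e_c\big|=R_h|\eta|,\qquad h\ge0 .
\]
By additivity, the solution of \eqref{eq:Z} is $\ZZ(j)=\bigoplus_{i<j}\TT^{j-1-i}\big(\ID\xi(i)\big)$. Hence $|\ZZ(j)|=\sum_{i<j}R_{j-1-i}|\xi(i)|$. By \eqref{eq:box}, this is the radius of the box \eqref{eq:B}. \qed

\begin{lemma}\label{lem:nest}
Given a plan with $N\ge2$ and a vector $\delta\in\ID\xi(0)$, let $d(j)=\AK^j\delta$. Define a plan of horizon $N-1$ by
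\begin{equation}\label{eq:shift}
z'(j)=z(j+1)+d(j),\qquad v'(j)=v(j+1)+Kd(j),
\end{equation}
and mark its associated quantities with a prime. Then
\[
d(j)\oplus\BB'(j)\subseteq\BB(j+1),\qquad 0\le j\le N-1 .
\]
\end{lemma}
\emph{Proof.} We show by induction that
\begin{equation}\label{eq:nest}
d(j)\oplus\ZZ'(j)\subseteq\ZZ(j+1).
\end{equation}
For $j=0$, this is the hypothesis on $\delta$. Suppose that it holds for some $j\le N-2$. The triangle inequality gives $\Delta_S|\xi'(j)|\le\Delta_K|d(j)|+\Delta_S|\xi(j+1)|$, and $\TT\{d(j)\}=d(j+1)\oplus\bx{\Delta_K|d(j)|}$ by definition. Therefore, by \eqref{eq:box},
\[
d(j+1)\oplus\ID\xi'(j)\subseteq\TT\{d(j)\}\oplus\ID\xi(j+1).
\]
Add $\TT\ZZ'(j)$ to both sides, and use additivity and then monotonicity:
\[
d(j+1)\oplus\ZZ'(j+1)\subseteq\TT\big(d(j)\oplus\ZZ'(j)\big)\oplus\ID\xi(j+1)
\subseteq\TT\ZZ(j+1)\oplus\ID\xi(j+1)=\ZZ(j+2).
\]
This proves \eqref{eq:nest}. By \eqref{eq:abs}, it follows that $|d(j)|+|\ZZ'(j)|\le|\ZZ(j+1)|$, and Lemma~\ref{lem:hull} gives the claim. \qed

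\subsection{Proof of Theorem~\ref{thm:RF}}\label{app:RF}

Consider the plan selected at time $k$, and write $N=N_k^*$. Since $\BB(0)=\{0\}$, constraints \eqref{eq:state}--\eqref{eq:input} give $x(k)\in\XX$ and $u(k)\in\UU$. The next state is
\[
x(k+1)=z(1)+\delta,\qquad \delta=[A-\hat A\;\;\;B-\hat B]\,\xi(0)\in\ID\xi(0)=\BB(1).
\]
By induction on $k$, it suffices to find a feasible plan at $x(k+1)$.

\textbf{Case 1 ($N>1$).} The plan \eqref{eq:shift} starts at $x(k+1)$ and satisfies \eqref{eq:dyn}, because $\hat Ad(j)+\hat BKd(j)=d(j+1)$. By Lemma~\ref{lem:nest},
\[
z'(j)\oplus\BB'(j)\subseteq z(j+1)\oplus\BB(j+1),\qquad
v'(j)\oplus K\BB'(j)\subseteq v(j+1)\oplus K\BB(j+1),
\]
for $j\le N-1$ and $j\le N-2$, respectively. So it inherits \eqref{eq:state}--\eqref{eq:term} from the old plan.

\textbf{Case 2 ($N=1$).} By \eqref{eq:term}, $x(k+1)\in\XX_f$. At every $x\in\XX_f$, the one-step plan with $v(0)=Kx$ is feasible. Indeed, Assumption~\ref{as:Xf} gives $x\in\XX$, $Kx\in\UU$ and
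\[
z(1)\oplus\BB(1)=\big\{(\tilde A+\tilde BK)x:\ [\tilde A\;\;\tilde B]\in\II_S\big\}\subseteq\XX_f\subseteq\XX .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

(i) The plan \eqref{eq:shift} satisfies $v'(j)-Kz'(j)=v(j+1)-Kz(j+1)$ and is one step shorter. As $\ell\ge0$, Case~1 gives $J_{k+1}^*\le J_k^*-\gamma$ whenever $N_k^*>1$. Every plan costs at least $\gamma$. Hence there is a first time $\bar k$ with $N_{\bar k}^*=1$, and $\gamma\le J_{\bar k}^*\le J_0^*-\gamma\bar k$. Thus $\bar k+1\le\lfloor J_0^*/\gamma\rfloor$, and $x(\bar k+1)\in\XX_f$ by Case~2.

(ii) If $\ell$ is positive definite, a plan starting at $x$ has the least possible cost $\gamma$ exactly when $N=1$ and $v(0)=Kx$. By Case~2, this plan is feasible on $\XX_f$, so it is the unique minimizer there. On $\XX_f$, the closed loop is therefore $x(k+1)=(A+BK)x(k)$. This system leaves $\XX_f$ invariant by Assumption~\ref{as:Xf}, and is asymptotically stable by Assumption~\ref{as:K}. Together with (i), this gives $x(k)\to0$. If $0\in\operatorname{int}\XX_f$, every trajectory starting near the origin is a trajectory of this linear system, which gives Lyapunov stability. \qed

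\begin{thebibliography}{10}

\bibitem{KC} B.~Kouvaritakis and M.~Cannon, \emph{Model Predictive Control: Classical, Robust and Stochastic}. Springer, 2016.

\bibitem{CRZ} L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: predictive control with restricted constraints,'' \emph{Automatica}, vol.~37, pp.~1019--1028, 2001.

\bibitem{RH} A.~Richards and J.~P. How, ``Robust variable horizon model predictive control for vehicle maneuvering,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~16, pp.~333--351, 2006.

\bibitem{Buj} M.~Bujarbaruah, U.~Rosolia, Y.~R. St\"urz, X.~Zhang, and F.~Borrelli, ``Robust MPC for LPV systems via a novel optimization-based constraint tightening,'' \emph{Automatica}, vol.~143, 110459, 2022.

\bibitem{Chen} S.~Chen, V.~M. Preciado, M.~Morari, and N.~Matni, ``Robust model predictive control with polytopic model uncertainty through system level synthesis,'' \emph{Automatica}, vol.~162, 2024.

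\bibitem{SDZ} J.~Sieber, A.~Didier, and M.~N. Zeilinger, ``Computationally efficient system level tube-MPC for uncertain systems,'' arXiv:2406.12573, 2024.

\bibitem{SC} S.~Steffen and M.~Cannon, ``Robust multi-step model predictive control with guaranteed stability,'' arXiv:2606.25684, 2026.

\bibitem{KSMA} J.~K\"ohler, R.~Soloperto, M.~A. M\"uller, and F.~Allg\"ower, ``A computationally efficient robust model predictive control framework for uncertain nonlinear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, pp.~794--801, 2021. Numbering refers to the extended version, arXiv:1910.12081.

\bibitem{QGL} R.~Quartullo, A.~Garulli, and M.~Leomanni, ``Robust model predictive control for linear systems with interval matrix model uncertainty,'' arXiv:2602.17379, 2026.

\bibitem{Alt} M.~Althoff, \emph{Reachability Analysis and its Application to the Safety Assessment of Autonomous Cars}. PhD thesis, Technische Universit\"at M\"unchen, 2010.

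\end{thebibliography}

\end{document}
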